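# Recognition from Every View: The Largest Unambiguous Classes of Point Objects under Weak Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** A 3D object can be identified from a single image only if it is known to belong to a restricted class. We ask how large that class can be. The objects consist of n ≥ 4 labelled, non-coplanar points, all visible, and the projection is weak perspective. We show that the largest dimension of a smooth class whose objects can be identified from every view is 2n−6 for n = 9, 13, 17, …, is 2n−7 for n = 8, 12, 16, …, and is 2n−8 otherwise. We then consider rules that interpret an image as a 3D object and return the same object from all of its other views. A continuous rule of this kind exists on a non-empty open set of images if and only if n = 9, 13, 17, …. For these n we give an explicit rule that applies whenever the first four image points are not collinear. For no n does a continuous rule apply to all non-collinear images. Finally, we determine the largest dimension of a smooth class when each object may have one ambiguous viewing direction, or a great circle of them.

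**Keywords:** object recognition, invariance, ambiguous views, characteristic classes

## 1. Introduction

An image does not record depth, so many objects can account for it. A recognition system can remove this ambiguity by assuming that the object belongs to a class, such as the bilaterally symmetric objects. The usual procedure is to choose a class and then look for its invariants. In this paper the class is the unknown. We ask what is the weakest assumption about an object that still allows it to be identified from any view.

### 1.1. Unambiguous classes

Moses and Ullman (1998) call a recognition function *optimal* for a finite set of objects if it correctly identifies every image that belongs to only one of them. They observe that a single function can be optimal for all finite subsets of a class only if no two objects of the class share an image. We call such a class *unambiguous*.

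The symmetric objects do not form an unambiguous class. To obtain an optimal function for them, Moses and Ullman exclude one viewing direction (the side view) and one great circle of directions (the frontal views). They interpret this as a tradeoff between objects and views. We will compute this tradeoff over all smooth classes.

### 1.2. Consistent interpretation

Suppose that an observer assigns depths to the points of an image. We build the object that was perceived, rotate it, and show it again. The observer is *consistent* if the same object is always perceived. The objects perceived by a consistent observer form an unambiguous class.

If such an observer could interpret almost every image, it would combine the range of input of universal processing with the consistency of class-based processing. The non-existence of universal invariants does not rule this out, because the observer is only required to agree with its own interpretations.

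### 1.3. The goal of this paper

We measure a class in two ways. The first is its dimension, which we wish to maximize under three allowances for the ambiguous viewing directions of each object: none, countably many, or any set with empty interior. The second is the set of images that the class explains. Here we wish to know whether this set can be open, dense, or everything. The answers are collected in Section 7.

### 1.4. Previous results and summary of the new results

For unrestricted point objects, every view invariant is constant (Burns, Weiss and Riseman, 1992; Clemens and Jacobs, 1991; Moses and Ullman, 1992). Invariants are known for a number of particular classes (Zisserman *et al.*, 1995). The closest earlier work is that of Basri and Moses (1999), who give algebraic tests for whether a *given* class has invariants and from which images they can be computed. The consistency of Section 1.2 has been used as a training loss for networks that lift 2D keypoints to 3D (Chen *et al.*, 2019), and a related constraint is used by Novotny *et al.* (2019). We know of no earlier determination of the largest class, or of when exact consistency is possible.

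A parameter count suggests an answer. Images have 2n−4 parameters, and the images of one object form a surface (Clemens and Jacobs, 1991). There thus seems to be room for a class of dimension 2n−6. We show that for most n there is not. The largest dimension of a smooth unambiguous class is

$$
D(n)=\begin{cases}2n-6, & n=9,13,17,\dots\\ 2n-7, & n=8,12,16,\dots\\ 2n-8, & \text{all other } n\ge4.\end{cases}
$$

For n = 9, 13, 17, … we construct a class that explains almost every image in exactly one way. For all other n, no continuous consistent observer can interpret an open set of images. Allowing one ambiguous direction per object gives dimension 2n−6 for odd n and 2n−7 for even n, and allowing countably many gives no more. A great circle gives 2n−6 for every n.

The upper bounds adapt the method of Stiefel (1941) and Hopf (1941) for nonsingular bilinear maps. Related divisibility conditions govern fibrations of Euclidean space by skew flats (Ovsienko and Tabachnikov, 2013), and our use of quaternions is standard in that subject. The metric structure of weak perspective images shifts the divisibility condition, makes n = 4 and n = 5 exceptional, and requires a separate construction for nine points.

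Section 2 gives the definitions, and Section 3 describes when two objects share an image. Sections 4–6 treat unambiguous classes, consistent interpretation, and excluded views.

## 2. Classes and interpretation functions

An *object* consists of n ≥ 4 labelled points in ℝ³, not all coplanar. An *image* consists of n labelled points in ℝ², not all collinear. Both are taken up to translation, rotation, reflection and scale. Reflections must be included: an object and its mirror copy have the same images, and the reflection of an image is the view from the opposite side.

Place the first point at the origin. An object is then a 3×(n−1) matrix X of rank three. Its images are the matrices AX, where A is a 2×3 matrix with orthonormal rows. Objects and images form analytic manifolds of dimensions 3n−7 and 2n−4. Opposite viewing directions count as one, so the directions form the projective plane ℝP².

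**Definition 1.** A *class* is a set of objects. It is *smooth* if it is a C¹ submanifold. A viewing direction of an object is *ambiguous* if the resulting image is also an image of another object of the class. The class is *unambiguous* if none of its objects has an ambiguous direction.

**Definition 2.** An *interpretation function* f assigns to each image Y in its domain an object f(Y) of which Y is an image. It is *consistent* if, for each such Y, every image of f(Y) lies in the domain and is mapped to f(Y).

The range of a consistent interpretation function is an unambiguous class. Conversely, an unambiguous class defines a consistent interpretation function on the set of its images.

## 3. Common images

We describe an object by affine coordinates and an inverse Gram matrix, following Jacobs (1992) and Weinshall (1993). Let $\mathcal U^\circ$ be the set of objects whose first four points are not coplanar. Let $\mathcal I^\circ$ be the set of images whose first four points are not collinear. Put k = n−4.

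An object in $\mathcal U^\circ$ has the form $X=M[\,I\mid T\,]$, with M invertible and $T\in\mathbb R^{3\times k}$. Put $Q=(M^{\top}M)^{-1}$. These objects correspond one-to-one to the pairs (Q,T), where Q is positive definite and is taken up to a positive factor. For a unit vector v, write $P_v=I-vv^{\top}$.

**Proposition 1.** *The images in $\mathcal I^\circ$ correspond one-to-one, and analytically, to the triples (±v, H, U) of the following kind. The vector v is a unit vector. The matrix H is symmetric, satisfies Hv = 0, is positive definite on $v^\perp$, and is taken up to a positive factor. The matrix U has k columns, all in $v^\perp$. The image of the object (Q,T) in the direction Mv is*

$$(\pm v,\;P_vQP_v,\;P_vT).$$

**Proof:** Write the image as $[\,N\mid Z\,]$, where N is 2×3 of rank two. Let v span the kernel of N, and let $N^+:\mathbb R^2\to v^\perp$ invert N on $v^\perp$. Set $H=N^+N^{+\top}$ and $U=N^+Z$. A similarity of the image leaves ±v and U unchanged and rescales H. Conversely, any admissible H determines $N^+$, and hence N, up to a similarity, and then Z = NU.

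For the image AX we have N = AM and Z = NT, and the viewing direction is Mv. Since $N^+N=P_v$ and $NQN^{\top}=AA^{\top}=I$, we obtain $U=P_vT$ and $H=N^+(NQN^{\top})N^{+\top}=P_vQP_v$. □

We refer to v itself as the viewing direction. The change from v to Mv is a homeomorphism of ℝP² that preserves great circles.

A symmetric matrix B satisfies $P_vBP_v=0$ exactly when $B=vc^{\top}+cv^{\top}$ for some c ∈ ℝ³. Hence (Q,T) and (Q′,T′) share their image in direction v if and only if

$$Q-tQ'=vc^{\top}+cv^{\top},\qquad T-T'=vz^{\top}\tag{1}$$

for some t > 0, c ∈ ℝ³ and $z\in\mathbb R^k$.

Let $\mathcal S$ be the five-dimensional space of symmetric 3×3 matrices of trace zero. Let $\mathcal S_v=\{S\in\mathcal S: Sv=0\}$, which has dimension two. The spaces

$$E_v=\mathcal S_v\oplus(v^\perp)^k$$

form a vector bundle E over ℝP², of rank r = 2n−6. Replacing H by $H/\operatorname{tr}H-P_v/2$ identifies $\mathcal I^\circ$ with an open subset of E. The images of an object O = (Q,T) then form a section of E:

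$$\sigma_O(v)=\big(h_Q(v),\,P_vT\big),\qquad h_Q(v)=\frac{P_vQP_v}{\operatorname{tr}(P_vQP_v)}-\frac{P_v}{2}.$$

Two objects of $\mathcal U^\circ$ share an image if and only if their sections meet.

We use the standard properties of Stiefel–Whitney classes (Milnor and Stasheff, 1974). The mod 2 cohomology ring of ℝP² is ℤ₂[a]/(a³), and the tautological line bundle λ has total class 1+a.

**Proposition 2.** *The total Stiefel–Whitney class of E is $(1+a)^{-(n-1)}$. For n ≡ 0, 1, 2, 3 (mod 4) it equals, respectively,*

$$1+a,\qquad 1,\qquad 1+a+a^2,\qquad 1+a^2.$$

**Proof:** Define $\pi_v:\mathcal S\to\mathcal S_v$ by

$$\pi_vS=P_vSP_v-\tfrac12\operatorname{tr}(P_vSP_v)\,P_v.$$

This map is the identity on $\mathcal S_v$, so its kernel has dimension three. The kernel contains the trace-free parts $(vc^{\top}+cv^{\top})_0$. These depend injectively on c, because a non-zero matrix of rank at most two is not a multiple of I. They therefore fill the kernel.

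Let $V=\mathcal S\oplus\mathbb R^{3\times k}$. The surjection $(S,T)\mapsto(\pi_vS,P_vT)$ from V to $E_v$ has kernel

$$K_v=\big\{\big((vc^{\top}+cv^{\top})_0,\;vz^{\top}\big):(c,z)\in\mathbb R^{n-1}\big\}.\tag{2}$$

This expression is bilinear in v and (c,z), so the kernels form a sum of n−1 copies of λ. The sum of this bundle and E is trivial. The Whitney product formula gives the first statement, and (1+a)⁴ = 1 gives the list. □

## 4. Unambiguous classes

### 4.1. The upper bound

The upper bound does not require smoothness.

**Proposition 3.** *If there is a continuous injective map from a d-dimensional ball into an unambiguous class, then d ≤ D(n).*

**Proof:** Assume d ≥ 1. After relabelling the points and shrinking the ball, we may write the map as u ↦ O(u), with |u| ≤ 1 and $O(u)\in\mathcal U^\circ$. For |u| = 1 consider

$$g(v,u)=\sigma_{O(u)}(v)-\sigma_{O(-u)}(v)\in E_v .$$

This map is continuous and odd in u. It never vanishes, because the class is unambiguous. It thus defines a nowhere vanishing section of E⊗μ over $\mathbb RP^2\times\mathbb RP^{d-1}$, where μ is the tautological line bundle of the second factor. The top Stiefel–Whitney class of E⊗μ must vanish:

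$$b^r+w_1(E)\,b^{r-1}+w_2(E)\,b^{r-2}=0\quad\text{in }\mathbb Z_2[a,b]/(a^3,b^d).$$

The monomials $a^ib^j$ with i ≤ 2 and j < d form a basis, so each of the three terms vanishes. Hence d ≤ r. Moreover, d ≤ r−1 if w₁(E) ≠ 0, and d ≤ r−2 if w₂(E) ≠ 0. By Proposition 2 this proves the bound for every n except 4 and 5.

For these two cases we use the following claim. All claims are proved in the Appendix.

**Claim 1.** *A continuous map that assigns to each unit vector v an element of $\mathcal S_v$ has a zero.*

Applied to $h_Q-h_{Q'}$, the claim shows that two objects with the same T share an image. For n = 4 the matrix T is empty. An unambiguous class then contains at most one object, which gives D(4) = 0.

For n = 5 it follows that u ↦ T(u) ∈ ℝ³ is injective. Suppose that d ≥ 3, and restrict to a three-dimensional ball. By invariance of domain, for some ε > 0 the class contains objects (Q(v), T(0)+εv) that depend continuously on the unit vector v. Let Q₀ belong to O(0). By Claim 1, $h_{Q(v)}(v)=h_{Q_0}(v)$ for some v. Also $P_v(T(0)+\varepsilon v)=P_vT(0)$. Two distinct objects then share an image, a contradiction. Hence d ≤ 2 = D(5). □

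### 4.2. Classes in general position

**Proposition 4.** *For every n ≥ 4 there is a smooth unambiguous class of dimension 2n−8.*

**Proof:** The elements (2) with |v| = |(c,z)| = 1 are non-zero, and are parametrized by the n-dimensional manifold $S^2\times S^{n-2}$. Requiring a linear map $V\to\mathbb R^{n+1}$ to vanish at one of them imposes n+1 independent conditions. By Sard's theorem, almost every such map vanishes at none of them. Since dim V = 3n−7, the kernel of such a map contains a subspace L of dimension 2n−8, and $L\cap K_v=0$ for all v.

For small x = (S,T) ∈ L, let O(x) = (I+S, T). The derivative of $x\mapsto\sigma_{O(x)}(v)$ at 0 is

$$J_v(S,T)=(\tfrac12\pi_vS,\;P_vT),$$

which is injective on L. By compactness there is γ > 0 with $|J_vx|\ge\gamma|x|$ for all v and all x ∈ L. On a small ball in L the derivative differs from $J_v$ by at most γ/2, uniformly in v. On that ball

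$$|\sigma_{O(x)}(v)-\sigma_{O(x')}(v)|\ge\tfrac{\gamma}{2}|x-x'|$$

for all v, so the sections are disjoint. □

### 4.3. A class that explains almost every image

**Proposition 5.** *Let n = 9, 13, 17, …. There is an analytic class $C_n\subset\mathcal U^\circ$ of dimension 2n−6 such that every image in $\mathcal I^\circ$ is an image of exactly one object of $C_n$. This object depends analytically on the image. In particular, $C_n$ is unambiguous.*

**Proof:** Let $\Omega_v$ be the skew matrix with $\Omega_vx=v\times x$, and write [A,B] = AB−BA. We need two claims.

**Claim 2.** *For a unit vector v, the map G ↦ Gv sends $\mathcal S$ onto ℝ³ with kernel $\mathcal S_v$. The map $G\mapsto[\Omega_v,G]$ sends $\mathcal S$ to itself and restricts to a bijection of $\mathcal S_v$.*

**Claim 3.** *Let K and B be symmetric 3×3 matrices, with B positive definite. There is exactly one real s for which K+sB is positive definite with determinant 1, and s depends analytically on (K,B).*

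We begin with n = 9, where T has five columns. Fix a linear identification of ℝ⁵ with $\mathcal S$. The three rows of T then become matrices $T_1,T_2,T_3\in\mathcal S$. By analogy with the divergence and curl of a tensor field, define

$$\delta(T)=\sum_{i=1}^3T_ie_i\in\mathbb R^3,\qquad \kappa(T)=\sum_{i=1}^3[\Omega_{e_i},T_i]\in\mathcal S,$$

where e₁, e₂, e₃ is the standard basis. Normalize Q by det Q = 1. The class C₉ consists of the objects satisfying

$$\delta(T)=0,\qquad Q-\kappa(T)\in\mathbb RI.\tag{3}$$

We show that an image (±v, H, U) comes from exactly one such object. Normalize H by tr H = 2.

*Step 1.* The condition $P_vT=U$ says that $T_i=U_i+v_iG$ for some $G\in\mathcal S$, which is uniquely determined by T. Then

$$\delta(T)=\delta(U)+Gv,\qquad\kappa(T)=\kappa(U)+[\Omega_v,G].$$

By Claim 2, δ is onto ℝ³, and δ(T) = 0 holds exactly when G lies in a certain coset $G_0+\mathcal S_v$. As G runs over this coset, κ(T) runs bijectively over $K+\mathcal S_v$, where $K=\kappa(U)+[\Omega_v,G_0]$.

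*Step 2.* The second condition in (3) now says that Q lies in the affine space

$$\mathcal A=K+(\mathcal S_v\oplus\mathbb RI),$$

and each $Q\in\mathcal A$ corresponds to exactly one G in the coset.

The map $B\mapsto P_vBP_v$ is an isomorphism from $\mathcal S_v\oplus\mathbb RI$ onto the symmetric matrices that annihilate v. Hence $\mathcal A$ contains exactly one K₀ with $P_vK_0P_v=0$. The preimage of H under the isomorphism is $(H-P_v)+I=H+vv^{\top}$. For $Q\in\mathcal A$, the condition $P_vQP_v=sH$ is therefore equivalent to

$$Q=K_0+s\,(H+vv^{\top}).$$

*Step 3.* The matrix $H+vv^{\top}$ is positive definite. By Claim 3, exactly one s makes Q positive definite with determinant 1. This s is positive, since $sH=P_vQP_v$ is positive definite on $v^\perp$. This determines Q, then G, and then T.

The object thus exists and is unique. Taking G₀ orthogonal to $\mathcal S_v$, every step is analytic in the image. By Claim 3 with B = I, the class C₉ is the graph of an analytic function Q(T) over the 12-dimensional space ker δ.

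Now let n = 9+4j. Impose (3) on Q and the first five columns of T. Divide the remaining columns into j blocks of four. Regard the three rows of a block as quaternions q₁, q₂, q₃, and require

$$\mathbf i\,q_1+\mathbf j\,q_2+\mathbf k\,q_3=0.\tag{4}$$

If u₁, u₂, u₃ are the corresponding rows of U, then $q_i=u_i+v_iq$ for an unknown quaternion q, and (4) becomes

$$(v_1\mathbf i+v_2\mathbf j+v_3\mathbf k)\,q=-(\mathbf i\,u_1+\mathbf j\,u_2+\mathbf k\,u_3).$$

The coefficient of q is a unit quaternion. There is therefore exactly one solution, and it is analytic in the image. Each block adds eight dimensions, for a total of 12+8j = 2n−6.

All images of objects in $\mathcal U^\circ$ lie in $\mathcal I^\circ$, so $C_n$ is unambiguous. □

The object is recovered by linear algebra and one cubic equation.

**Proposition 6.** *For every n ≥ 4, the largest dimension of a smooth unambiguous class is D(n).*

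**Proof:** By Propositions 3–5, it remains to construct a class of dimension 2n−7 for n = 8, 12, 16, …. Take the objects of $C_{n+1}$ in which the last column of T is zero. They form a graph over a linear space of dimension at least 2(n+1)−6−3 = 2n−7. Delete the last point. If two of the resulting objects satisfied (1), the original objects would satisfy it too, with a zero appended to z. The new class is therefore unambiguous. □

## 5. Consistent interpretation functions

### 5.1. Weak perspective images

Recall that a set is *meagre* if it is a countable union of nowhere dense sets.

**Proposition 7.** *Let n ≥ 4.*

1. *If n = 9, 13, 17, …, there is an analytic consistent interpretation function with domain $\mathcal I^\circ$.*
2. *For every other n, if an unambiguous class is a countable union of compact sets, then its images form a meagre set. In particular, the domain of a continuous consistent interpretation function has empty interior.*
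3. *For no n is there a continuous consistent interpretation function defined on all images.*

The hypothesis in part 2 holds for all closed classes, all smooth classes, and all classes defined by polynomial equations and inequalities.

**Proof:** Part 1 is Proposition 5.

For part 2, write the class as a countable union of compact sets, each contained in $\mathcal U^\circ$ for some ordering of the points. Let C be one of them. The map $(O,v)\mapsto\sigma_O(v)$ is continuous and injective on C×ℝP², so it is a homeomorphism onto a compact subset of E. Suppose that this subset has an interior point. It then contains an r-dimensional ball in some fibre $E_v$, and the inverse map sends this ball continuously and injectively into C. This contradicts Proposition 3, since D(n) < r. The images of C are therefore nowhere dense.

If the domain of a continuous consistent f contained a closed ball B of full dimension, then f(B) would be a compact unambiguous class whose images include B. We have just excluded this.

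For part 3, we may assume by part 2 that n is odd. Fix a unit vector $x\in\mathbb R^{n-1}$, and let y range over the unit sphere $S^{n-3}$ of $x^\perp$. Apply the function to the image with rows x and y. The row space of the resulting object is three-dimensional, contains x and y, and depends continuously on y. The orthogonal complement of x and y in this space is a line tangent to $S^{n-3}$ at y. But a sphere of positive even dimension has no continuous field of tangent lines. □

### 5.2. Affine images

For comparison, suppose that objects and images are taken up to all invertible affine maps. An object is then its row space, a three-dimensional subspace $W\subset\mathbb R^{n-1}$, and its images are the planes in W. We use the following classical theorem (Eckmann, 1943; Adams, 1960; see Massey, 1983): for m ≥ 3, a unit vector orthogonal to an orthonormal pair in $\mathbb R^m$ can be chosen continuously for all pairs only if m = 3 or m = 7.

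**Proposition 8.** *In the affine setting, a continuous consistent interpretation function with non-empty open domain exists if and only if 4 divides n. One defined on all images exists if and only if n = 4 or n = 8.*

**Proof:** For n = 4 there is only one object, so let n ≥ 5. In Section 3 we now discard Q and H. The bundle becomes $(v^\perp)^k$, with total class $(1+a)^{-k}$. As in Proposition 7, an open domain gives an unambiguous ball of objects whose dimension is the rank of the bundle. The first argument in Proposition 3 then forces $(1+a)^{-k}=1$, so 4 divides k, and hence n. Conversely, if 4 divides k, imposing (4) on each block of four columns gives a function with domain $\mathcal I^\circ$.

For n = 8, identify ℝ⁷ with the imaginary octonions. A plane generates a quaternion subalgebra. Interpret the plane as the imaginary part W of this subalgebra, which is an associative 3-plane in the sense of Harvey and Lawson (1982). If x, y is an orthonormal basis of the plane, then W is spanned by x, y and xy, so W depends continuously on the plane. Every plane in W generates the same subalgebra, so the function is consistent.

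Conversely, a continuous function on all images assigns to each orthonormal pair x, y the line in W orthogonal to both. For n ≥ 5 the space of orthonormal pairs in $\mathbb R^{n-1}$ is simply connected, so a unit vector on this line can be chosen continuously. The theorem quoted above gives n−1 = 7. □

## 6. Classes with excluded views

We return to weak perspective, and allow each object some ambiguous directions. Once these views are excluded, every remaining image identifies its object.

### 6.1. Views that must be excluded

**Proposition 9.** *Suppose that a smooth class has dimension d, and that the ambiguous directions of each object form a set with empty interior. Then d ≤ 2n−6. If d = 2n−6 and n is even, then some object has an ambiguous direction on every great circle.*

**Proof:** After relabelling, parametrize a piece of the class by $u\mapsto O(u)\in\mathcal U^\circ$, with u in an open ball of $\mathbb R^d$. Put $F(u,v)=\sigma_{O(u)}(v)\in E$. Call (u,v) *regular* if the derivative of F with respect to u is injective there. The regular pairs form an open set.

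This set is also dense. Otherwise F would have constant rank less than d+2 on some open set. By the constant rank theorem, every pair in that set would have the same image as another pair. The two pairs would have the same v, and hence different objects. Some object would then have an open set of ambiguous directions. Since regular pairs exist, d ≤ r.

Now let d = r and let n be even. For each set in a countable base of ℝP², the parameters u that have a regular direction in this set are open and dense. By Baire's theorem there is u₀ whose regular directions are open and dense. The directions that are both regular and unambiguous for O(u₀) are then dense as well. Fix a small closed ball B centred at u₀, and define

$$g_v:B\to E_v,\qquad g_v(u)=\sigma_{O(u)}(v)-\sigma_{O(u_0)}(v).$$

Suppose that a great circle Γ, regarded as a projective line in ℝP², contains no ambiguous direction of O(u₀). By compactness, $g_v$ has no zero on ∂B for all v in a neighbourhood of Γ. For such v, an orientation of $E_v$ determines the Brouwer degree of $g_v$ at 0. This degree is locally constant in v when the orientation varies continuously.

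At a regular unambiguous direction, $g_v$ has the single non-degenerate zero u₀, so the degree is ±1. By density it is ±1 at every point of Γ. Choosing the orientation that makes the degree +1 therefore orients E along Γ. But for even n, Proposition 2 gives w₁(E) = a, which is non-zero on Γ. This is a contradiction. □

Every countable set of directions misses some great circle. For even n, a smooth class with only countably many ambiguous directions per object therefore has dimension at most 2n−7.

### 6.2. Views that it suffices to exclude

**Proposition 10.** *For every n ≥ 4 there is a smooth class with at most one ambiguous direction per object, of dimension 2n−6 if n is odd and 2n−7 if n is even. There is also a smooth class of dimension 2n−6 in which the ambiguous directions of each object lie on one great circle.*

**Proof:** In (1), write v = (w, v₃) and c = (c′, c₃), with w, c′ ∈ ℝ². Let R be the quarter turn of ℝ².

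*One direction.* For n = 5 take the four-dimensional class

$$Q=\begin{pmatrix}I_2&\beta\\ \beta^{\top}&s\end{pmatrix},\qquad T=\begin{pmatrix}R\beta\\ \tau\end{pmatrix},\qquad \beta\in\mathbb R^2,\quad s>|\beta|^2,\quad\tau\in\mathbb R.$$

For n = 4 take the one-dimensional class given by the same Q with β = 0.

Suppose that two objects satisfy (1) with w ≠ 0. The upper left block gives $(1-t)I_2=wc'^{\top}+c'w^{\top}$. Evaluating this quadratic form on a non-zero vector orthogonal to w gives t = 1, and then c′ = 0. The last column gives β−β′ = c₃w. For n = 4 this forces c₃ = 0. For n = 5, the equation for T gives c₃Rw = zw, which forces c₃ = z = 0. In both cases the objects coincide, so only ±e₃ can be ambiguous.

For larger n, append columns to T in pairs. Regard the rows of a pair as complex numbers ζ₁, ζ₂, ζ₃, and require ζ₁+iζ₂ = 0. If two such blocks have rows that differ by v₁ζ, v₂ζ, v₃ζ, then (v₁+iv₂)ζ = 0. Hence ζ = 0 when w ≠ 0. Each pair adds four dimensions, which gives the stated totals.

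*One great circle.* Take Q = I+S, with $S\in\mathcal S_{e_3}$ of operator norm less than 1, and let T be any matrix whose third row is zero. The dimension is 2+2k = 2n−6.

Suppose that (1) holds with v₃ ≠ 0. The third row of T gives z = 0. The last column and the trace of the upper left block of the equation for Q give

$$1-t=2v_3c_3,\qquad c_3w+v_3c'=0,\qquad 1-t=w\cdot c'.$$

Hence $c_3(2v_3^2+|w|^2)=0$. It follows that c = 0 and t = 1, and the objects coincide. All ambiguous directions thus lie on the great circle v₃ = 0. □

## 7. Summary and Discussion

Table 1 gives the exact tradeoff between the dimension of a smooth class and the views that must be given up.

*Table 1.* The largest dimension of a smooth class of n-point objects, n ≥ 4, under weak perspective. The first row is Proposition 6. The other rows follow from Propositions 9 and 10.

| Ambiguous directions allowed per object | n = 9, 13, 17, … | n = 8, 12, 16, … | Other odd n | Other even n |
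|---|---|---|---|---|
| None | 2n−6 | 2n−7 | 2n−8 | 2n−8 |
| One, or countably many | 2n−6 | 2n−7 | 2n−6 | 2n−7 |
| A great circle, or any set with empty interior | 2n−6 | 2n−6 | 2n−6 | 2n−6 |

The two kinds of excluded views that occur for symmetric objects also govern the general problem. A single direction removes the obstruction w₂(E), and a great circle removes w₁(E) as well.

The entries differ by at most two, but this difference decides whether a class can explain an open set of images. With 17 points, an analytic observer can be exactly consistent on almost all images while using no knowledge of the objects that actually occur. Consistency alone is then no guarantee of correct depth. With 16 or 18 points, no continuous observer can be exactly consistent on an open set of images, however small.

The classes constructed here mark the limits of class-based processing and are not meant as models of natural categories. The results assume labelled points, exact measurements and no occlusion. The characteristic class argument uses the fact that opposite views give the same image, and so it does not directly apply to opaque objects or to full perspective. These cases, and the effect of noise, remain to be studied.

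## Appendix. Proofs of the claims

**Proof of Claim 1:** This is the classical argument for the existence of umbilic points. A non-zero element of $\mathcal S_v$ has exactly one positive eigenvalue, and its eigenline lies in $v^\perp$. A map without zeros would thus give a continuous field of tangent lines on S², which does not exist. □

**Proof of Claim 2:** The kernel of G ↦ Gv is $\mathcal S_v$ by definition, so the image has dimension 5−2 = 3. The commutator of a skew matrix and a symmetric matrix is symmetric and has trace zero. If $G\in\mathcal S_v$, then $[\Omega_v,G]$ annihilates v. In an oriented orthonormal basis of $v^\perp$,

$$\left[\begin{pmatrix}0&-1\\1&0\end{pmatrix},\begin{pmatrix}p&q\\q&-p\end{pmatrix}\right]=2\begin{pmatrix}-q&p\\p&q\end{pmatrix},$$

which is a bijective function of (p,q). □

**Proof of Claim 3:** Let s₁ ≤ s₂ ≤ s₃ be the eigenvalues of $-B^{-1/2}KB^{-1/2}$. Then K+sB is positive definite exactly when s > s₃, and

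$$\det(K+sB)=\det B\cdot(s-s_1)(s-s_2)(s-s_3).$$

For s > s₃ this polynomial increases from 0 to ∞ with positive derivative, so it takes the value 1 exactly once. Its coefficients are polynomials in the entries of K and B. The implicit function theorem gives the analytic dependence. □
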